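# A square wave solution to a class of singularly perturbed optimal control problems of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximize the mean absolute output of a fast, stable linear system of any dimension with a bounded scalar control. We assume that the Hankel matrix has exactly one positive eigenvalue, and that the impulse response changes sign once, from plus to minus, and has a nonnegative integral. Then a square wave or a constant control is optimal up to $O(\varepsilon)$, and every optimal limit occupational measure is a mixture of measures generated by such controls. The planar solution of Artstein (2002) is a special case.

**Keywords:** singular perturbations, optimal control, limit occupational measures, periodic optimization, time reversal

## 1. Introduction

This paper solves, for every $n\ge 2$ and in the limit $\varepsilon\to0$, the problem

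$$\begin{aligned}&\text{maximize}\quad \int_0^1|a_1y_1+\dots+a_{n-1}y_{n-1}-a_ny_n|\,dt\\&\text{subject to}\quad \varepsilon\frac{dy_i}{dt}=-\lambda_iy_i+u,\qquad i=1,\dots,n,\end{aligned}\tag{1.1}$$

where $u\in[-1,1]$. The rates $\lambda_i>0$ are distinct, the weights $a_i$ are positive, and

$$\lambda_n>\min_i\lambda_i,\qquad \sum_{i<n}a_i\le a_n,\qquad \sum_{i<n}\frac{a_i}{\lambda_i}\le\frac{a_n}{\lambda_n}.\tag{1.2}$$

If $\lambda_n$ is the largest rate, the last inequality implies the other two. We treat (1.1) as a member of the class

$$\begin{aligned}&\text{maximize}\quad \int_0^1|c\cdot y|\,dt\\&\text{subject to}\quad \varepsilon\frac{dy}{dt}=Ay+bu,\end{aligned}\tag{1.3}$$

where $y\in R^n$, $u\in[-1,1]$, the eigenvalues of $A$ have negative real parts, and $(A,b,c)$ is controllable and observable.

The case $n=2$, $\lambda=a=(1,2)$ of (1.1) is due to Veliov (1996). Setting $\varepsilon=0$ in it gives the value $0$, which is not the limit of the values. Artstein (2002, Theorems 3.1–3.3) proved that a symmetric orbit with two switches per period generates an optimal limit occupational measure for Veliov's problem, and computed the limit value $0.29129$. His proof removes loops from self-intersecting curves in the plane. Artstein and Bright (2010) established the existence of periodic optimal solutions for general planar problems. Bright (2012, 2013) extended this to some surfaces and to weighted averages. An earlier theorem of this kind, also with a planar state, is in Leizarowitz and Mizel (1989). In higher dimension there are approximately optimal periodic solutions, see Colonius and Kliemann (1989), and numerical methods based on linear programming, see Gaitsgory and Rossomakhine (2006). We know of no earlier exact solution of (1.1) with $n\ge3$.

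We replace planar topology by a symmetry. Reversing time exchanges the control with the sign of the output, and the state with the costate. As a result, the sum of the state and the costate of an optimal motion is confined to a quadratic cone. When the Hankel matrix of $(A,b,c)$ has exactly one positive eigenvalue, the two halves of the cone meet only at the origin. This fact determines the switching pattern in every dimension.

Reflection at the zeros of a minimizer was used to prove periodicity by Giuliani, Lebowitz and Lieb (2009), for free energies with an even, completely monotone interaction. Our argument is modelled on that idea, but here the kernel is causal, the reflection exchanges two different functions, and the quadratic form is indefinite. The storage function and the symmetrizing form used below are standard, see Willems (1972).

Section 2 derives the cone property for (1.3). It also shows that a periodic or constant optimal motion exists if the Hankel matrix has one positive eigenvalue and the impulse response has a negative first moment. Section 3 proves the result stated in the abstract and deduces a formula for the limit value of (1.1) under (1.2). It ends with a four-dimensional example, with two weights of each sign, in which square waves are not optimal.

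## 2. The general case

In the fast time $s=t/\varepsilon$ the equation in (1.3) becomes

$$\frac{dy}{ds}=Ay+bu.\tag{2.1}$$

The impulse response, the equilibrium for $u\equiv1$, and the output at this equilibrium are

$$h(s)=c\cdot e^{As}b,\qquad \bar y=-A^{-1}b,\qquad g=c\cdot\bar y=\int_0^\infty h(s)\,ds.$$

The Hankel matrix $(c\cdot A^{i+j}b)_{0\le i,j<n}$ is symmetric and nonsingular. Let $\langle\cdot,\cdot\rangle$ be the bilinear form which has this matrix in the basis $b,Ab,\dots,A^{n-1}b$. By the Cayley–Hamilton theorem, $\langle A^ib,A^jb\rangle=c\cdot A^{i+j}b$ for all $i,j\ge0$. Hence

$$\langle Ax,x'\rangle=\langle x,Ax'\rangle,\qquad \langle b,x\rangle=c\cdot x,\qquad \langle e^{Ar}b,e^{Ar'}b\rangle=h(r+r').\tag{2.2}$$

Let $V_S(x)$ be the supremum of $\int_0^S|c\cdot y|\,ds$ over the trajectories of (2.1) with $y(0)=x$. The value of (1.3) with initial state $y_0$ is $\operatorname{val}(\varepsilon,y_0)=\varepsilon V_{1/\varepsilon}(y_0)$. Put

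$$\rho=\int_0^\infty|e^{As}b|\,ds,\qquad \kappa=\int_0^\infty|c^Te^{As}|\,ds.$$

Each $V_S$ is even and has Lipschitz constant $\kappa$. Trajectories starting at $0$ satisfy $|y|\le\rho$, so dynamic programming gives

$$|V_{S+S'}(0)-V_S(0)-V_{S'}(0)|\le\kappa\rho.$$

By subadditivity and superadditivity, $m=\lim_{S\to\infty}V_S(0)/S$ exists, and $|V_S(0)-mS|\le\kappa\rho$. Thus

$$|\operatorname{val}(\varepsilon,y_0)-m|\le\kappa(\rho+|y_0|)\,\varepsilon.\tag{2.3}$$

No periodic trajectory has a mean payoff above $m$. In particular $m>0$, since some sinusoidal control has a nonzero periodic output.

The function $W(x)=\sup_{S\ge0}(V_S(x)-mS)$ is finite, even and Lipschitz. By dynamic programming, every trajectory of (2.1) satisfies

$$W(y(s_1))\ge\int_{s_1}^{s_2}(|c\cdot y|-m)\,ds+W(y(s_2)),\qquad s_1<s_2.\tag{2.4}$$

**DEFINITION 2.1** *The occupational measure of a trajectory on $[0,S]$ is the distribution of $y(s)$ for $s$ uniform in $[0,S]$. A limit occupational measure is a weak limit of such measures, taken along trajectories with bounded initial states and with $S\to\infty$. It is optimal if the integral of $|c\cdot y|$ with respect to it equals $m$.*

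Take trajectories of (1.3) from $y_0$ whose payoffs differ from the value by $o(1)$ as $\varepsilon\to0$. Their distributions have cluster points, and by (2.3) each cluster point is an optimal limit occupational measure.

To display the symmetry, we treat the sign of the output as a second control. Let $\Omega$ be the set of pairs $(u,v)$ of measurable functions from $R$ to $[-1,1]$. It is compact and metrizable in the weak* topology, and the shifts act continuously on it. With a pair we associate

$$y(s)=\int_0^\infty e^{Ar}b\,u(s-r)\,dr,\qquad z(s)=\int_0^\infty e^{Ar}b\,v(s+r)\,dr,$$

and we write

$$w=c\cdot y,\qquad p=c\cdot z,\qquad P=y+z.$$

These functions are uniformly bounded. They depend continuously on the pair, uniformly on compact intervals. Furthermore,

$$y'=Ay+bu,\qquad z'=-Az-bv,\qquad \langle y,z\rangle'=up-vw.\tag{2.5}$$

The *reversal* of $(u,v)$ is the pair $(v(-\cdot),u(-\cdot))$. It replaces $y,z,w,p$ by $z(-\cdot),y(-\cdot),p(-\cdot),w(-\cdot)$, respectively. Define two losses,

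$$L[s_1,s_2]=W(y(s_1))-W(y(s_2))-\int_{s_1}^{s_2}(vw-m)\,ds,$$

$$\tilde L[s_1,s_2]=W(z(s_2))-W(z(s_1))-\int_{s_1}^{s_2}(up-m)\,ds.$$

The second is the loss $L[-s_2,-s_1]$ of the reversal. Both are additive in the interval, continuous on $\Omega$, and nonnegative by (2.4). By the last identity in (2.5), $|L-\tilde L|$ has a bound independent of the pair and of the interval.

**DEFINITION 2.2** *A pair is extremal if both losses vanish on every interval.*

The extremal pairs form a compact set. It is invariant under shifts, under reversal, and under $(u,v)\mapsto(-u,-v)$.

**PROPOSITION 2.1** *Every optimal limit occupational measure $\mu$ is the distribution of $y(0)$ under a shift invariant probability $\nu$ carried by the extremal pairs. In particular, extremal pairs exist.*

*Proof.* Let the controls $u_k$ on $[0,S_k]$ generate $\mu$. Extend them by zero, and let $v_k$ be the sign of the corresponding $w$. The original trajectory differs from the function $y$ of the pair $(u_k,v_k)$ by a uniformly exponentially decaying term. This term affects neither the limit measure nor the limit of the mean payoffs. Hence $L[0,S_k+1]=o(S_k)$ for the $k$-th pair, and the same holds for $\tilde L$.

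Let $\nu_k$ be the distribution of the shift of this pair by a time uniform in $[0,S_k]$. A cluster point $\nu$ of $\nu_k$ is shift invariant, and $y(0)$ has distribution $\mu$ under it. The $\nu_k$-mean of $L[0,1]$ is at most $L[0,S_k+1]/S_k$, and likewise for $\tilde L$. So both losses vanish on $[0,1]$ almost surely with respect to $\nu$. By invariance they vanish almost surely on all the intervals $[j,j+1]$ with integer $j$. ∎

**PROPOSITION 2.2** *An extremal pair has the following properties.*

(a) *$vw=|w|$ and $up=|p|$ almost everywhere.*

(b) *$\langle P(s),P(s)\rangle\ge0$ for every $s$.*

(c) *If $\langle P(s),P(s)\rangle=0$, then $m\le2|w(s)|-\langle Ay(s),y(s)\rangle$.*

*Proof.* For (a), compare $L=0$ with (2.4), and do the same for the reversal.

Fix $s$, and write $y,z,P$ for the values at $s$. Given $x$, apply the control $u$ from the state $x$ at time $s$. The trajectory is $y(\sigma)+e^{A(\sigma-s)}(x-y)$. In (2.4) on $[s,S]$, bound the absolute output from below by $v$ times the output. Use $L[s,S]=0$ and let $S\to\infty$. Since $W$ is Lipschitz, this gives the first of the inequalities

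$$W(x)\ge W(y)+\langle z,x-y\rangle,\qquad W(x)\ge W(z)+\langle y,x-z\rangle.\tag{2.6}$$

The second follows by reversal. Take $x=-z$ in the first and $x=-y$ in the second. As $W$ is even,

$$W(z)\ge W(y)-\langle z,P\rangle,\qquad W(y)\ge W(z)-\langle y,P\rangle.\tag{2.7}$$

Adding these proves (b).

If $\langle P,P\rangle=0$, both inequalities in (2.7) are equalities. The second inequality in (2.6), applied at $-x$, then yields

$$W(x)\ge W(y)+\langle y,y-x\rangle\quad\text{for all }x.$$

Choose $x=y(s-\delta)$ and use $L[s-\delta,s]=0$. We obtain

$$\int_{s-\delta}^s(|w(\sigma)|-m)\,d\sigma\ \ge\ \int_{s-\delta}^s\big(\langle y,Ay(\sigma)\rangle-|w(s)|\big)\,d\sigma.$$

Dividing by $\delta$ and letting $\delta\to0$ proves (c). ∎

**HYPOTHESIS 2.1** *The Hankel matrix has exactly one positive eigenvalue.*

Replacing $c$ by $-c$ does not change (1.3), so either sign may be chosen when the hypotheses are checked.

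Under Hypothesis 2.1 the form is $x_1^2-x_2^2-\dots-x_n^2$ in suitable coordinates. We use three elementary facts about such forms.

- The set $\{x:\langle x,x\rangle\ge0\}$ is $C\cup(-C)$, where $C$ is a closed convex cone and $C\cap(-C)=\{0\}$.
- If $x,x'\in C$, then $\langle x,x'\rangle\ge0$. The inequality is strict if $x\ne0$ and $\langle x',x'\rangle>0$.
- If $\langle x,x\rangle>0$, the form is negative definite on the orthogonal complement of $x$.

By Proposition 2.2(b), the curve $P$ of an extremal pair can pass between $C$ and $-C$ only through the origin.

**THEOREM 2.1** *Suppose that Hypothesis 2.1 holds and that $\int_0^\infty s\,h(s)\,ds<0$. Then (2.1) has a periodic, possibly constant, trajectory with mean payoff $m$.*

*Proof.* Take an extremal pair. Suppose first that $P(\theta_1)=P(\theta_2)=0$ with $\theta_1<\theta_2$. The function $-z(-s)$ is a trajectory of (2.1) with the control $-v(-s)$. On $[-\theta_2,-\theta_1]$ it leads from $y(\theta_2)$ to $y(\theta_1)$. Append it to the restriction of $y$ to $[\theta_1,\theta_2]$. Equality holds in (2.4) on both parts, so the resulting closed trajectory has mean payoff $m$.

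Otherwise we may assume, changing the sign of the pair if necessary, that $P\in C$ on a right half-line. By (2.5), every cluster point of $S^{-1}\int_0^SP\,ds$ as $S\to\infty$ is a multiple of $\bar y$. It also lies in $C$. Since

$$\langle\bar y,\bar y\rangle=\int_0^\infty s\,h(s)\,ds<0,$$

it is zero. On $C$ the Euclidean norm is bounded by a linear functional, so the averages of $|P|$ also tend to zero. Thus $\int|P|\,ds\to0$ along some sequence of unit intervals. A cluster point of the corresponding shifts is an extremal pair with $P=0$ on $[0,1]$, and the first case applies to it. ∎

## 3. Solving (1.1) explicitly

We now replace the moment condition of Theorem 2.1 by a condition which identifies the optimal controls. Both hypotheses are verified for (1.1) in Theorem 3.2.

**HYPOTHESIS 3.1** *There is an $s_0\in(0,\infty)$ such that $h>0$ on $(0,s_0)$ and $h\le0$ on $[s_0,\infty)$. Furthermore, $g\ge0$.*

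Hypotheses 2.1 and 3.1 are assumed in the five lemmas below, and the pairs considered there are extremal. By (2.2), the vector $e^{Ar}b$ has the positive square $h(2r)$ when $0<r<s_0/2$. These vectors lie in one half of the cone, which we take as $C$. Then $b\in C$ as well. Since $w+p=\langle b,P\rangle$,

$$w+p>0\ \Rightarrow\ P\in C\setminus\{0\},\qquad w+p<0\ \Rightarrow\ P\in(-C)\setminus\{0\}.\tag{3.1}$$

The first lemma excludes singular arcs and chattering.

**LEMMA 3.1** *The functions $w$ and $p$ have no common zero, and their zeros are isolated.*

*Proof.* Put $[x,x']=-\langle Ax,x'\rangle$. The symmetric forms $\langle((1-\gamma)I-\gamma A)x,x'\rangle$, $0\le\gamma\le1$, are nondegenerate because $A$ is stable. So $[\cdot,\cdot]$ has the same signature as $\langle\cdot,\cdot\rangle$.

At a common zero of $w$ and $p$ we have $\langle b,P\rangle=0$. As $b\in C\setminus\{0\}$, this forces $\langle P,P\rangle=0$. Proposition 2.2(c) gives $[y,y]\ge m>0$. However,

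$$[\bar y,y]=w=0,\qquad[\bar y,\bar y]=g\ge0,\qquad\bar y\ne0.$$

This contradicts the negative definiteness of $[\cdot,\cdot]$ on the orthogonal complement of $y$.

It follows that near a zero of $w$ the control $u=\operatorname{sign}p$ is constant, so $w$ is analytic there. Suppose that $w$ vanishes on an interval $[s_1,s_2]$. Then

$$ug+c\cdot e^{Ar}(y(s_1)-u\bar y)=0\quad\text{for all }r.$$

Letting $r\to\infty$ gives $g=0$, and observability gives $y\equiv u\bar y$ on the interval. But then $L[s_1,s_2]=m(s_2-s_1)>0$, a contradiction. The claim for $p$ follows by reversal. ∎

**LEMMA 3.2** *Suppose that $\sigma<\tau$, that $p(\sigma)=w(\tau)=0$, and that $u=1$ on $(\sigma,\tau)$. Then $P(\frac{\sigma+\tau}2)\notin C\setminus\{0\}$.*

*Proof.* If $\tau-\sigma\ge s_0$, then

$$0=w(\tau)=g+\int_{s_0}^\infty|h(r)|\,(1-u(\tau-r))\,dr.$$

The analytic function $h$ has isolated zeros. Hence $g=0$ and $u=1$ almost everywhere on $(-\infty,\tau)$. Then $w$ vanishes on that half-line, contrary to Lemma 3.1.

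Therefore $r=\frac12(\tau-\sigma)<\frac12s_0$. Let $\theta=\frac12(\sigma+\tau)$. Solve (2.5) from $\theta$, forward for $y$ and backward for $z$, to get

$$0=w(\tau)+p(\sigma)=\langle e^{Ar}b,P(\theta)\rangle+\int_0^rh(r-\eta)\,(1+v(\theta-\eta))\,d\eta.$$

The integral is nonnegative. The first term would be positive if $P(\theta)\in C\setminus\{0\}$. ∎

Call a pair *oscillating* if the zero set of $w$ and the zero set of $p$ are each unbounded in both directions.

**LEMMA 3.3** *For an oscillating pair, the zeros $\sigma_j$ of $p$ and the zeros $\tau_j$ of $w$ alternate, $\sigma_j<\tau_j<\sigma_{j+1}$, and each of them is a change of sign. On $(\sigma_j,\tau_j)$ we have $v=-u$, and $P$ vanishes at the midpoint $\theta_j$ of this interval.*

*Proof.* Call $(\sigma,\tau)$ a *lag interval* if $p(\sigma)=w(\tau)=0$ and neither function vanishes in between. Both controls are constant on a lag interval. Changing the sign of the pair if necessary, assume that $u=1$ there.

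*Step 1.* If $v=1$ on the interval, then $w+p>0$ at its midpoint, and (3.1) contradicts Lemma 3.2. So $v=-1$. By Lemma 3.1, $w(\sigma)<0<p(\tau)$. By (3.1), $P$ passes from $-C$ to $C$, and hence $P(\theta)=0$ for some $\theta\in(\sigma,\tau)$.

Let $\hat y$ be the solution of $y'=Ay+b$ on $R$ which agrees with $y$ on $[\sigma,\tau]$. On any interval containing $\theta$ on which $(u,v)=(1,-1)$, uniqueness in (2.5) gives

$$z(s)=-\hat y(2\theta-s),\qquad P(s)=\hat y(s)-\hat y(2\theta-s).\tag{3.2}$$

In particular, $p(s)=-w(2\theta-s)$ when both arguments are in $[\sigma,\tau]$. If $\theta$ were not the midpoint, the reflection of the nearer endpoint would be an interior zero of $w$ or of $p$. So $\theta$ is the midpoint.

*Step 2.* Let $s'$ be the first zero of $w$ or $p$ after $\tau$. Then $u=1$ on $(\sigma,s')$. We claim that

$$P(s)\in C\setminus\{0\}\qquad\text{for }\theta<s\le s'.\tag{3.3}$$

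Since $P(\tau)\ne0$, the solution $\hat y$ is not constant. It is therefore one-to-one, because $A$ is stable. By (3.2), $P$ has no zero after $\theta$ as long as $v=-1$. Since $P(\tau)\in C$, this proves (3.3) on $(\theta,\tau]$, and on all of $(\theta,s']$ if $v=-1$ on $(\tau,s')$. If $v=1$ on $(\tau,s')$, then $w+p>0$ on $(\tau,s']$, and (3.1) applies.

If $w(s')=0$, Lemma 3.2 applied to $(\sigma,s')$ contradicts (3.3). Hence $s'$ is a zero of $p$. Then $w(s')=\langle b,P(s')\rangle\ge0$, and the inequality is strict by Lemma 3.1. So $w$ changes sign at $\tau$.

*Step 3.* Reversal carries lag intervals to lag intervals. Applying Step 2 to the reversal shows that $p$ changes sign at $\sigma$, and that the last zero before $\sigma$ is a zero of $w$.

Now list all the zeros in increasing order. As the pair is oscillating, the list consists of finite blocks of zeros of $p$ alternating with finite blocks of zeros of $w$. Each block of the first kind is joined to the next block by a lag interval. We have shown that both of these blocks are single points, and that both points are changes of sign. ∎

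One more property of $h$ is needed to show that the switches are equally spaced. The quadratic polynomial in the next proof is the classical definitizing polynomial, see Iohvidov, Krein and Langer (1982).

**LEMMA 3.4** *Let $T>0$ and $H(r)=\sum_{k\ge0}h(r+2kT)$. Then $\{r>0:H(r)>0\}$ is an interval.*

*Proof.* Extend $\langle\cdot,\cdot\rangle$ to a Hermitian form on the complexified space. There is an eigenvector $f$, say $Af=\alpha f$, with $\langle f,f\rangle\ge0$. Indeed, an eigenvector has square zero if its eigenvalue is not real, or if its eigenvalue $\alpha$ is real and it lies in the range of $A-\alpha I$. If there is no eigenvector of either kind, then $A$ is diagonalizable over $R$. Its eigenspaces are then mutually orthogonal, and the form cannot be negative definite on all of them.

Every vector $(A-\bar\alpha I)x$ is orthogonal to $f$, so its square is nonpositive. With $x=e^{Ar/2}b$, this says that

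$$h''(r)-2(\operatorname{Re}\alpha)\,h'(r)+|\alpha|^2h(r)\le0.$$

By summation, $H$ satisfies the same inequality. Put $\beta=\operatorname{Re}\alpha$ and $\omega=|\operatorname{Im}\alpha|$. The functions $h_1=e^{-\beta r}h$ and $H_1=e^{-\beta r}H$ then satisfy

$$h_1''+\omega^2h_1\le0,\qquad H_1''+\omega^2H_1\le0.$$

We have $\omega s_0\le\pi$. Otherwise $(0,s_0)$ would contain an interval $[r_1,r_2]$ of length $\pi/\omega$, and

$$0\ge\int_{r_1}^{r_2}(h_1''+\omega^2h_1)\sin\omega(r-r_1)\,dr=\omega\,(h_1(r_1)+h_1(r_2))>0.$$

Let $\varphi(r)=\sin\omega r$, or $\varphi\equiv1$ if $\omega=0$. Then $\varphi>0$ on $(0,s_0)$, and there

$$\big(\varphi^2(H_1/\varphi)'\big)'=\varphi\,(H_1''+\omega^2H_1)\le0.$$

So the derivative of $H_1/\varphi$, once negative, stays negative. Hence the subset of $(0,s_0)$ where $H>0$ is an interval. Finally, $H\le0$ on $[s_0,\infty)$. ∎

The *square wave* $u_T$ is the $2T$-periodic control equal to $1$ on $(0,T)$ and to $-1$ on $(T,2T)$.

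**LEMMA 3.5** *For an oscillating pair, $u$ is a shift of a square wave.*

*Proof.* Fix $j$ and compare $(u,v)$ with the extremal pair $(-v(2\theta_j-\cdot),-u(2\theta_j-\cdot))$. Since $P(\theta_j)=0$, the two pairs have the same $(y,z)$ at $\theta_j$. They also have the same controls near $\theta_j$. By (2.5) they agree up to the next zero of $w$ or $p$. By Lemma 3.3 the same control changes sign there in both pairs. The zeros do not accumulate, so induction in both directions shows that the pairs coincide.

Composing the symmetries about $\theta_0$ and $\theta_1$, we see that the pair has period $2T$, where $T=\theta_1-\theta_0$. The symmetries also give $\theta_{j+1}-\theta_j=T$ for all $j$, and show that $d_j=\tau_j-\sigma_j$ depends only on the parity of $j$. The control $u$ switches at $\sigma_j=\theta_j-\frac12d_j$, so it remains to prove that $d_0=d_1$.

Put $\ell=\tau_j-\sigma_{j-1}=T+\frac12(d_0+d_1)$. Then $d_j<\ell<2T$. Let $u_j=\pm1$ be the value of $u$ on $(\sigma_j,\sigma_{j+1})$, and let $H$ be as in Lemma 3.4. Since $\int_0^{2T}H=g$, for small $|\eta|$ we have

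$$u_j\,w(\tau_j+\eta)=g-2\int_{d_j+\eta}^{\ell+\eta}H(r)\,dr.$$

By Lemma 3.3 the left side passes from negative to positive values at $\eta=0$. Therefore

$$\int_{d_j}^{\ell}H(r)\,dr=\frac g2,\qquad H(d_j)\ge H(\ell),\qquad j=0,1.\tag{3.4}$$

The function $H$ is analytic. It is not identically zero, because $H(r)-H(r+2T)=h(r)$.

Suppose that $d_0\ne d_1$; after relabelling, $d_0<d_1$. By (3.4), $\int_{d_0}^{d_1}H=0$, so $H$ is negative somewhere in $(d_0,d_1)$. Also $\int_{d_1}^\ell H\ge0$, so $H$ is positive somewhere in $(d_1,\ell)$. By Lemma 3.4, $H\le0$ on $(0,d_0]$. Consequently

$$\int_\ell^{2T}H=\frac g2-\int_0^{d_0}H\ge0,$$

and $H$ is positive somewhere in $(\ell,2T)$. Lemma 3.4 now gives $H(\ell)>0\ge H(d_0)$, which contradicts (3.4). ∎

The periodic trajectory generated by $u_T$ satisfies $y_T(s+T)=-y_T(s)$ and

$$y_T(s)=\bar y-2(I+e^{AT})^{-1}e^{As}\bar y,\qquad0\le s\le T.\tag{3.5}$$

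Let $\mu_T$ be its occupational measure over a period, and let

$$F(T)=\frac1T\int_0^T|c\cdot y_T(s)|\,ds$$

be its mean payoff.

**THEOREM 3.1** *Suppose that (1.3) satisfies Hypotheses 2.1 and 3.1. Then*

$$m=\sup_{T>0}F(T).$$

*The supremum is attained if $m>g$, and in particular if $g=0$. Every optimal limit occupational measure is a mixture of measures $\mu_T$ with $F(T)=m$ and, only when $m=g$, the point masses at $\pm\bar y$.*

*Proof.* Let $\mu$ be an optimal limit occupational measure, and let $\nu$ be given by Proposition 2.1. The events "the last zero of $w$ lies in $[j,j+1)$", with integer $j$, are disjoint and have equal probabilities. So they are null. The same applies to first zeros, and to $p$. Thus, almost surely, each of the two zero sets is either empty or unbounded in both directions.

If $w$ has no zeros, then $v$ is constant and $p\equiv\pm g$. By Lemma 3.1, $p$ then has no zeros either. If $p$ has no zeros, then $u$ is constant and $y\equiv\pm\bar y$, and $L=0$ gives $m=g$. In the remaining case the pair is oscillating. By Lemma 3.5, $y$ is then a shift of some $y_T$, and $L[0,2T]=0$ gives $F(T)=m$.

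Optimal limit occupational measures exist, so one of these cases occurs. We always have $F(T)\le m$, and $F(T)\to g$ as $T\to\infty$ by (3.5). This proves the assertions about $m$.

For a continuous $\psi$, shift invariance gives

$$\int\psi\,d\mu=\int_\Omega\frac1S\int_0^S\psi(y(s))\,ds\,d\nu.$$

As $S\to\infty$, the inner average tends to $\int\psi\,d\mu_T$ or to $\psi(\pm\bar y)$, according to the case. Bounded convergence proves the last assertion. ∎

**THEOREM 3.2** *Under (1.2), the conclusions of Theorem 3.1 hold for (1.1). Put $c_i=-a_i$ for $i<n$, $c_n=a_n$, and $g=\sum_ic_i/\lambda_i$. For every initial state, the limit of the values is*

$$m=\sup_{T>0}\ \max_{0\le d\le T}\ \frac1T\left[g\,(T-2d)+2\sum_{i=1}^n\frac{c_i}{\lambda_i^2}\left(1-\frac{2e^{-\lambda_id}}{1+e^{-\lambda_iT}}\right)\right].\tag{3.6}$$

*Proof.* The system is controllable and observable, since the rates are distinct and the $c_i$ are nonzero. The form in (2.2) is $\sum_ic_ix_ix_i'$, so Hypothesis 2.1 holds. The function

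$$e^{\lambda_ns}h(s)=a_n-\sum_{i<n}a_ie^{(\lambda_n-\lambda_i)s}$$

is strictly concave. By (1.2) it is nonnegative at $0$ and tends to $-\infty$. It is positive somewhere on $(0,\infty)$, because $\int_0^\infty h=g\ge0$. So Hypothesis 3.1 holds.

By (3.5), the bracket in (3.6) equals

$$\int_d^Tc\cdot y_T\,ds-\int_0^dc\cdot y_T\,ds,$$

which is at most $TF(T)\le Tm$. Suppose that $F(T)=m$. Then both losses of the periodic pair $(u_T,\operatorname{sign}(c\cdot y_T))$ vanish over a period, so the pair is extremal. It is oscillating, since $w$ and $p$ change sign under a shift by $T$. By Lemma 3.3, $c\cdot y_T$ is negative on some $(0,d)$ and positive on $(d,T)$. For this $d$ the bracket equals $Tm$.

If there is no such $T$, then $m=g$. This is the limit of the expression in (3.6) for $d=0$ and $T\to\infty$. ∎

**REMARK 3.1** For every $n\ge2$, the rates $\lambda_i=i$ and the payoff

$$|y_1+2y_2+\dots+(n-1)y_{n-1}-n(n-1)y_n|$$

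satisfy (1.2) with $g=0$. The case $n=2$ is Veliov's problem. There $c\cdot y_T$ has a single zero $d$ in $(0,T)$, given by $e^{-d}=(1+e^{-2T})/(1+e^{-T})$, and

$$F(T)=\frac{\tanh^2(T/2)}{T},\qquad\frac{F'(T)}{F(T)}=\frac2{\sinh T}-\frac1T.$$

The only maximizer is the positive root $T_*=2.1773\ldots$ of $\sinh T=2T$, and $m=0.29129\ldots$, the value found in Artstein (2002). (The half-period is printed there as $2.25676$, but formula (3.18) of that paper gives $2.1773$.) Theorem 3.1 shows in addition that $\mu_{T_*}$ is the only optimal limit occupational measure.

The exceptional weight need not belong to the fastest variable. For instance, the payoff $|y_1-4y_2+3y_3|$ with rates $1,2,3$ satisfies (1.2) after relabelling.

We return to the slow time scale.

**THEOREM 3.3** *Suppose that (1.3) satisfies Hypotheses 2.1 and 3.1. If $F(T)=m$, then the payoff of the control $u_T(t/\varepsilon)$ falls short of $\operatorname{val}(\varepsilon,y_0)$ by at most*

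$$\big(2\kappa(\rho+|y_0|)+mT\big)\,\varepsilon.$$

*If there is no such $T$, then the control $u\equiv1$ falls short by at most $2\kappa(\rho+|y_0|)\varepsilon$.*

*For (1.1) under (1.2), and with $F(T)=m$, an error $O(\varepsilon)$ is also achieved by the following relay with hysteresis, which does not depend on $\varepsilon$. Use $u=1$ until $\lambda_1y_1\ge\tanh(\lambda_1T/2)$, then use $u=-1$ until $\lambda_1y_1\le-\tanh(\lambda_1T/2)$, and repeat.*

*Proof.* On $[0,S]$ the trajectory $y_T$ earns at least $m(S-T)$. Replacing the initial state by $y_0$ changes this amount by at most $\kappa(\rho+|y_0|)$. Take $S=1/\varepsilon$ and use (2.3). If no $T$ satisfies $F(T)=m$, then $m=g$ by Theorem 3.1. The same argument applies to the trajectory $\bar y$, which earns $mS$.

Under the relay, $\lambda_1y_1$ reaches the lower threshold after a fast time which depends only on the data and on $y_0$. From then on, each passage between the two thresholds takes exactly the fast time $T$. So the control is a shift of $u_T$ after a transient which costs $O(\varepsilon)$. ∎

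We do not claim that the optimal $T$ is always unique, and we do not know whether (1.2) can be dropped. The requirement that all the weights but one have the same sign cannot be dropped. In the next example the analogues of (1.2) hold: the slowest mode has a negative coefficient in the impulse response, this response is positive at $0$, and its integral is zero.

**PROPOSITION 3.1** *Consider the equations of (1.1) with $n=4$ and rates $1,2,N,2N$, and the payoff $|y_1-2y_2+N(y_3-2y_4)|$. For all large integers $N$, the limit value is strictly greater than the supremum of the mean payoffs of square waves and constant controls.*

*Proof.* Let $h(s)=2e^{-2s}-e^{-s}$, and let $F$, $m$ and $T_*$ refer to Veliov's problem. Up to sign, the present output is $h*u+h_N*u$, where $h_N(s)=Nh(Ns)$ and both kernels vanish for $s<0$.

Constant controls have mean payoff $0$. The mean payoff of $u_T$ is at most $F(T)+F(NT)$. We have $F(T)\le\min(T/4,1/T)$, and either $T\le N^{-1/2}$ or $NT\ge N^{1/2}$. So no square wave has a mean payoff above $m+N^{-1/2}$.

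Let $(u_*,v_*)$ be the extremal pair of Veliov's problem with $u_*=u_{T_*}$, and let $w_*,p_*$ be its outputs. Then $p_*(0)=0$ and, by (3.5),

$$|w_*(0)|=\tanh T_*-\tanh(T_*/2)<0.18<m.$$

For small $\delta>0$, let $E$ be the union of the intervals $[kT_*,kT_*+\delta]$ over the integers $k$. Define a $2T_*$-periodic pair by

$$(u^N,v^N)(s)=\begin{cases}(u_*(Ns),v_*(Ns)),&s\in E,\\(u_*(s),v_*(s)),&s\notin E.\end{cases}$$

The limit value of the present problem is at least the mean of $v^N(h*u^N+h_N*u^N)$. We compute the limit of each term as $N\to\infty$.

The pair converges weak* to $(1-1_E)(u_*,v_*)$, and $h*u^N$ converges uniformly. Expand the limit bilinearly, and use the fact that $vw$ and $up$ have equal means for periodic pairs, by (2.5). The mean of $v^N(h*u^N)$ then tends to

$$m-\frac1{T_*}\int_0^\delta(|w_*|+|p_*|)\,ds+O(\delta^2).$$

The functions $h_N*u^N$ are uniformly bounded. They tend to zero outside $E$, since $\int h=0$. In the interior of $E$ they differ from $w_*(Ns)$ by a quantity tending to zero. So the mean of $v^N(h_N*u^N)$ tends to $m\delta/T_*$.

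The sum of the two limits is

$$m+\frac{\delta}{T_*}\big(m-|w_*(0)|\big)+O(\delta^2).$$

This exceeds $m$ for a fixed small $\delta$. Hence the limit value exceeds $m+N^{-1/2}$ for all large $N$. ∎

## References

ARTSTEIN, Z. (2002) An occupational measure solution to a singularly perturbed optimal control problem. *Control and Cybernetics*, **31**, 623–642.

ARTSTEIN, Z. and BRIGHT, I. (2010) Periodic optimization suffices for infinite horizon planar optimal control. *SIAM J. Control and Optimization*, **48**, 4963–4986.

BRIGHT, I. (2012) A reduction of topological infinite-horizon optimization to periodic optimization in a class of compact 2-manifolds. *J. Mathematical Analysis and Applications*, **394**, 84–101.

BRIGHT, I. (2013) Planar infinite-horizon optimal control problems with weighted average cost and averaged constraints, applied to Cheeger sets. arXiv:1311.0328.

COLONIUS, F. and KLIEMANN, W. (1989) Infinite time optimal control and periodicity. *Applied Mathematics and Optimization*, **20**, 113–130.

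GAITSGORY, V. and ROSSOMAKHINE, S. (2006) Linear programming approach to deterministic long run average problems of optimal control. *SIAM J. Control and Optimization*, **44**, 2006–2037.

GIULIANI, A., LEBOWITZ, J.L. and LIEB, E.H. (2009) Periodic minimizers in 1D local mean field theory. *Communications in Mathematical Physics*, **286**, 163–177.

IOHVIDOV, I.S., KREIN, M.G. and LANGER, H. (1982) *Introduction to the Spectral Theory of Operators in Spaces with an Indefinite Metric.* Akademie-Verlag, Berlin.

LEIZAROWITZ, A. and MIZEL, V.J. (1989) One dimensional infinite-horizon variational problems arising in continuum mechanics. *Archive for Rational Mechanics and Analysis*, **106**, 161–194.

VELIOV, V. (1996) On the model simplification of control/uncertain systems with multiple time scales. *IIASA Working Paper*, WP-96-82, Laxenburg.

WILLEMS, J.C. (1972) Dissipative dynamical systems, Parts I and II. *Archive for Rational Mechanics and Analysis*, **45**, 321–393.
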